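# SHARP ERROR PROBABILITIES FOR RARE EVENT SIMULATION BY SPLITTING

Claude

*Autonomous unpublished manuscript*

We study the probability that the splitting estimator of a rare event misses its target by a prescribed amount. For the variance-optimal algorithm, Lagnoux bounded this probability from above by Chernoff's method. We prove a saddlepoint formula for it, with a relative error bound that is uniform in the number of thresholds and in the number of particles. The splitting numbers may vary freely between 2 and a fixed bound, and the transition probabilities need only stay away from 0 and 1. For a fixed tolerance and a small coefficient of variation, the relative error is at most a constant times that coefficient. Under a mixing condition, and outside the far upper tail, the formula also holds when the transition probabilities depend on the entrance state.

## 1. INTRODUCTION

A simulated estimate of a very small probability is of little use without a statement of how often it is wrong. Direct Monte Carlo gives a binomial count, for which such a statement is easy, but its cost is prohibitive. Splitting lowers the cost by duplicating the trajectories that approach the rare event. The final count then comes from a branching process with many generations, and its tails are harder to evaluate.

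In the model of Lagnoux [11], the rare event $A=B_{M+1}\subset B_M\subset\dots\subset B_1$ has probability $P=P_1\cdots P_{M+1}$, where $P_j$ is the probability of passing from level $j-1$ to level $j$. One launches $N$ trials, and each success at level $j\le M$ gives rise to $R_j$ new independent trials. If $S$ trials reach $A$, the estimator is

$$\hat P=S/T,\qquad T=NR_1\cdots R_M. \tag{1}$$

The minimization of the variance under a cost constraint leads in [11] to the choice

$$R_j=R,\qquad P_j=1/R. \tag{2}$$

For this choice, with $R$ an integer, the main result of [11] is an exponential upper bound on $\mathbb P(|\hat P-P|\ge\alpha P)$. It combines Chernoff's inequality with bounds on an iterated generating function.

Noninteger splitting numbers and unknown transition probabilities were considered afterwards by Lagnoux-Renaudie [12,13]. The variance for state-dependent transitions was analyzed by Glasserman et al. [8] and by Lagnoux and Lezaud [14]. Bréhier [4] proved a large deviation principle for idealized adaptive splitting. These works give bounds, variances or logarithmic rates. Our purpose is to find the error probability itself, up to a factor close to 1.

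Let $\Lambda(\theta)=\ln\mathbb E e^{\theta S}$. For $0<k<T$, let $\theta$ solve $\Lambda'(\theta)=k$, and put

$$I=\theta k-\Lambda(\theta),\qquad \sigma^2=\Lambda''(\theta),\qquad \Delta=\frac{\sigma}{k}+\frac1\sigma. \tag{3}$$

The best bound that Chernoff's method can give for the tail of $S$ at $k$ is $e^{-I}$. With $\bar\Phi$ the standard normal tail, define

$$\mathcal A(k)=e^{-I}\,\frac{|\theta|}{1-e^{-|\theta|}}\,e^{\theta^2\sigma^2/2}\,\bar\Phi(|\theta|\sigma), \tag{4}$$

where the fraction equals 1 at $\theta=0$. We obtain the following results.

- If $2\le R_j\le d$ and $\varepsilon\le P_j\le1-\varepsilon$, the tail of $S$ at any integer $k$ with $\Delta\le1$ is $\mathcal A(k)(1+O(\Delta))$. The constant depends only on $\varepsilon$ and $d$. No relation between the $R_j$ and the $P_j$ is required.
- The same holds for state-dependent transitions satisfying a mixing condition, provided that $k\le T/2$ and $k/\mathbb ES$ is bounded above.
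- For the choice (2) and a fixed tolerance, the error probability has an elementary equivalent when $M\ll N\ll M^3$. For $N\gg M\gg1$, every Chernoff bound overestimates it by a factor at least of order $\sqrt{N/M}$.

The shape of (4) is classical; see Bahadur and Rao [3] and Jensen [9]. For a fixed set of thresholds and $N\to\infty$, the classical theory applies. What is new here is the uniformity, which is needed because $M$ grows like $|\ln P|$. General strong large deviation theorems, such as those of Chaganty and Sethuraman [5], take bounds on the characteristic function as hypotheses. Moreover, the tilted law of $S$ has an atom at 0 that can be much larger than $1/\sigma$, so the usual uniform local limit theorem can fail for it.

Precise deviations are known for several homogeneous Galton–Watson processes. The closest result is that of Nagaev and Vakhtel [16], for generation $n$ of a critical process with one ancestor and $k=o(n^2)$. Flajolet and Odlyzko [6] treat coefficients of iterated polynomials whose index is proportional to the degree, and [1,7] treat supercritical processes. Local probabilities in a varying environment are studied by Xia and Zhang [17]. Saddlepoint formulas for branching processes are used numerically in [15].

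We borrow two ideas. Exponential tilting produces another, inhomogeneous, branching process, as in [16]. Fourier inversion is applied to the derivative of the generating function, a device familiar from local limit theory for branching processes (see [10]). Our main new estimate is an integrable bound on this derivative that holds uniformly over the tilted processes that arise.

Section 2 sets up the model and states the theorem. Section 3 contains the bounds on generating functions, and Section 4 deduces the theorem from them. Section 5 specializes to (2), and Section 6 lists what remains open.

## 2. SPLITTING MODEL AND MAIN RESULT

### 2.1. The Model

Let $M\ge1$ and $n=M+1$. A particle at level $j$ has an entrance state in a measurable space $E_j$, and $E_0$ is a single point. A trial started from $\xi\in E_{j-1}$ reaches level $j$ in $d\xi'$ with probability $Q_j(\xi,d\xi')$. It fails with probability $1-Q_j1(\xi)$.

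Each particle at level $j$ launches $R_j$ independent trials, with $R_0=N$. We write $Z_j$ for the number of particles at level $j$ and $T_j=R_0\cdots R_{j-1}$ for its largest possible value. Thus $S=Z_n$, $T=T_n$ and $P=Q_1\cdots Q_n1$. We also set

$$\nu=\mathbb ES=TP,\qquad V=\operatorname{var}(\hat P)/P^2.$$

Throughout, we assume that for some $\varepsilon>0$ and $d\ge2$,

$$2\le R_j\le d\quad(1\le j<n),\qquad \varepsilon\le Q_j1\le1-\varepsilon,\quad Q_j(\xi,\cdot)\ge\varepsilon Q_j(\xi',\cdot)\quad(1\le j\le n), \tag{H}$$

for all $\xi,\xi'\in E_{j-1}$. There is no condition on $N\ge1$.

When every $E_j$ is a single point, we speak of the *scalar model*. This is the model of [11], with $P_j=Q_j1$, and the last condition in (H) is then automatic.

Let $F_j(\xi,s)$ be the generating function of the number of descendants at level $n$ of a particle in state $\xi$ at level $j$. We usually omit $\xi$, and a prime denotes differentiation in $s$. Then

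$$F_n(s)=s,\qquad F_j(s)=\bigl(1+Q_{j+1}(F_{j+1}(s)-1)\bigr)^{R_j},\qquad \Lambda(\theta)=\ln F_0(e^\theta). \tag{5}$$

In the scalar model, (5) gives $\Lambda$, $\Lambda'$ and $\Lambda''$ at any point in $O(M)$ operations.

### 2.2. The Error Probability

Put $\Pi(k)=\mathbb P(S\ge k)$ if $k\ge\nu$, and $\Pi(k)=\mathbb P(S\le k)$ if $k\le\nu$. For $k=\nu$, either definition may be used. The notation $X\asymp Y$ means that $X/Y$ lies between two positive constants.

**THEOREM 2.1:** *Assume (H), and let $0<k<T$ be an integer. Suppose that one of the following holds:*

*(a) the model is scalar;*

*(b) $k\le\min(x_0\nu,T/2)$, for a given $x_0\ge1$.*

*If $\Delta\le1$, then*

$$\mathbb P(S=k)=\frac{e^{-I}}{\sqrt{2\pi}\,\sigma}\bigl(1+O(\Delta^2)\bigr), \tag{6}$$

$$\Pi(k)=\mathcal A(k)\bigl(1+O(\Delta)\bigr). \tag{7}$$

*Furthermore, whenever (b) holds and $k\ge\nu/x_0$, we have $\Delta\asymp\sqrt V$. All constants depend only on $(\varepsilon,d)$ in case (a), and only on $(\varepsilon,d,x_0)$ in case (b).*

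The proof occupies Sections 3 and 4. We first deduce the level of the confidence interval.

**COROLLARY 2.1:** *Assume (H), $P\le1/6$ and $0<\alpha\le\alpha_0<1$. Let $k_-=\lfloor(1-\alpha)\nu\rfloor$ and $k_+=\lceil(1+\alpha)\nu\rceil$. There are $c,C>0$, depending only on $(\varepsilon,d,\alpha_0)$, such that $V\le c$ implies*

$$\left|\frac{\mathbb P(|\hat P-P|\ge\alpha P)}{\mathcal A(k_-)+\mathcal A(k_+)}-1\right|\le C\sqrt V. \tag{8}$$

**PROOF:** Conditioning on level $n-1$ gives $\operatorname{var}S\ge\varepsilon\nu$, that is, $\nu\ge\varepsilon/V$. For small $V$, both $k_\pm$ therefore lie in $[(1-\alpha_0)\nu/2,\,3\nu]$, and $3\nu\le T/2$. Apply case (b) to each of them. ∎

*Remark 2.1:* The order $\Delta$ in (7) cannot be lowered. Take (2) with $M$ fixed, let $N\to\infty$ along multiples of $R$, and put $k=\nu$. Both tails are approximated by $1/2$, whereas their sum exceeds 1 by $\mathbb P(S=k)\asymp\Delta$.

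*Remark 2.2:* The bound $R_j\le d$ cannot simply be removed. Take $M=N=1$, $P_1=P_2=1/2$ and $k=\lfloor(1-\gamma)R_1/2\rfloor$, with $\gamma>0$ small and $R_1\to\infty$. Then $2S/R_1$ tends to a Bernoulli variable. Hence $I$ stays bounded, $\sigma\asymp R_1$ and $\Delta^2\to\gamma/(1-\gamma)$. The main term of (6) is of order $1/R_1$, but $\mathbb P(S=k)$ is exponentially small.

## 3. BOUNDS ON THE GENERATING FUNCTIONS

Define the following functions on $E_j$:

$$q_j=1-F_j(0),\qquad \mu_j=F_j'(1),\qquad L_j=\mu_j/q_j\ge1.$$

Thus $q_j$ is the probability of having descendants at level $n$, and $L_j$ is their mean number given that there are some. A bar denotes the supremum over $E_j$.

The next proposition will be applied to tilted kernels, so we state it under weaker conditions than (H).

**PROPOSITION 3.1:** *Let $1\le J<n$ and $\eta>0$. Suppose that, for $J<j\le n$ and all $\xi,\xi'$,*

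$$2\le R_{j-1}\le d,\qquad 0<Q_j1\le1-\eta,\qquad Q_j(\xi,\cdot)\ge\eta Q_j(\xi',\cdot).$$

*Put $q=\bar q_J$ and $L=\bar L_J$. Then, at every point of $E_J$, we have $\mu_J\asymp qL$ and*

$$|F_J(e^z)-1|\le4qL|z|,\qquad z\in\mathbb C,\ |z|\le\delta/L, \tag{9}$$

$$|F_J(e^{it})|\le1-cq\min(1,L^2t^2),\qquad |t|\le\pi, \tag{10}$$

$$|F_J'(e^{it})|\le CqL\,(1+L|t|)^{-1-\beta},\qquad |t|\le\pi. \tag{11}$$

*All constants, including $\delta$ and $\beta$, are positive and depend only on $(\eta,d)$.*

**PROOF:** **Growth of $L_j$.** For $J\le j<n$, put

$$\ell_j(y)=1-(1-y)^{R_j},\qquad p_j=Q_{j+1}q_{j+1}.$$

Then $q_j=\ell_j(p_j)\in[p_j,dp_j]$ and $\mu_j=R_jQ_{j+1}\mu_{j+1}$. The comparison between the kernels gives

$$p_j\asymp q_j\asymp\bar q_j,\qquad \mu_j\asymp\bar\mu_j,\qquad L_j\asymp\bar L_j.$$

In particular, $\mu_J\asymp qL$.

For $0<y\le1$, write $\ell_j(y)/y=\sum_{i=0}^{R_j-1}(1-y)^i\in[1,d]$. Since $R_j\ge2$, this sum lies between $R_j-d^2y$ and $R_j-y$, and it exceeds $\ell_j'(y)$ by at least $y$. Hence

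$$1+\frac yd\le\frac{R_jy}{\ell_j(y)}\le1+d^2y,\qquad \ell_j'(y)\le\Bigl(1-\frac yd\Bigr)\frac{\ell_j(y)}y. \tag{12}$$

Now

$$L_j=\frac{R_jp_j}{\ell_j(p_j)}\cdot\frac{Q_{j+1}(q_{j+1}L_{j+1})}{Q_{j+1}q_{j+1}},$$

and the second factor is an average of $L_{j+1}$. Therefore

$$\inf L_j\ge(1+c\bar q_j)\inf L_{j+1},\qquad \bar L_j\le(1+C\bar q_j)\bar L_{j+1}. \tag{13}$$

It follows that $\bar\mu_j\le C\bar q_j\inf L_{j+1}\le C(\inf L_j-\inf L_{j+1})$. Since $\mu_n=L_n=1$, summation gives

$$\sum_{i=j}^n\bar\mu_i\le C\bar L_j. \tag{14}$$

**Bound near 1.** Fix $j\in\{J,\dots,n-1\}$ and $0<z\le\delta/\bar L_j$, with $\delta\le1$. Put

$$a_i=\sup_{E_i}\frac{F_i(e^z)-1}{z\mu_i}.$$

Then $a_n\le2$. From (5) and the inequality $(1+w)^R-1\le Rwe^{Rw}$ for $w\ge0$, we get

$$a_i\le a_{i+1}\exp(d\,a_{i+1}z\bar\mu_{i+1}).$$

By (14) and downward induction, $a_i\le2e^{4dC\delta}\le4$ for all $i\ge j$, if $\delta$ is small enough. Since $|e^{lz}-1|\le e^{l|z|}-1$ for $l\ge0$, it follows that

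$$|F_j(e^z)-1|\le4\mu_j|z|,\qquad z\in\mathbb C,\ |z|\le\delta/\bar L_j. \tag{15}$$

The case $j=J$ gives (9).

**Small frequencies.** Let $X$ and $X'$ be independent with generating function $F_j(\xi,\cdot)$, where $J\le j<n$. By (15), $\mathbb EX^4\le C\bar q_j\bar L_j^4$. By the Cauchy–Schwarz inequality, $\mathbb EX^2\ge\mu_j^2/q_j\ge c\bar q_j\bar L_j^2$. Also $\mathbb P(X'=0)\ge\eta^d$, so

$$1-|F_j(e^{it})|^2=\mathbb E[1-\cos t(X-X')]\ge\eta^d\Bigl(\frac{t^2}2\mathbb EX^2-\frac{t^4}{24}\mathbb EX^4\Bigr).$$

Thus, for some $\delta_1\in(0,1]$,

$$|F_j(e^{it})|\le1-c\bar q_j\bar L_j^2t^2\qquad\text{if }\bar L_j|t|\le\delta_1. \tag{16}$$

This proves (10) for $L|t|\le\delta_1$. In that range, (11) follows from $|F_J'(e^{it})|\le\mu_J$.

**Large frequencies.** Let $\delta_1/L<|t|\le\pi$. We claim that there is a level $m\in\{J,\dots,n-1\}$ such that

$$\bar L_m|t|\asymp1,\qquad |F_m(e^{it})|\le1-c_0q_m, \tag{17}$$

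for a constant $c_0\in(0,1]$.

If some index in this set satisfies $\bar L_m|t|\le\delta_1$, take the smallest one. Then $m>J$, and (13) gives $\bar L_m|t|\ge c\bar L_{m-1}|t|>c\delta_1$. So (17) follows from (16).

Otherwise take $m=n-1$. Since $\bar L_m\le d$, we have $\delta_1<\bar L_m|t|\le d\pi$ and $|t|>\delta_1/d$. Moreover $p_m\le1-\eta$, and

$$|F_m(e^{it})|\le|1-p_m+p_me^{it}|^2=1-2p_m(1-p_m)(1-\cos t).$$

This proves (17) in the second case.

We now carry (17) from level $m$ to level $J$. Define

$$y_m=c_0q_m,\qquad y_j=\ell_j(Q_{j+1}y_{j+1})\quad(J\le j<m).$$

Each $\ell_j$ is increasing and concave and vanishes at 0. Together with (5), this gives by induction

$$c_0q_j\le y_j\le q_j,\qquad |F_j(e^{it})|\le1-y_j.$$

Taking $j=J$ completes the proof of (10).

Finally, put $D_j=\sup_{E_j}|F_j'(e^{it})|/y_j$, so that $D_m\le\bar L_m/c_0$. Differentiate (5), and use (12) together with $Q_{j+1}y_{j+1}\ge c\bar q_j$:

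$$|F_j'(e^{it})|\le\ell_j'(Q_{j+1}y_{j+1})\,(Q_{j+1}y_{j+1})\,D_{j+1}\le e^{-c\bar q_j}y_jD_{j+1}.$$

By (13), $L\le\bar L_m\exp\bigl(C\sum_{j=J}^{m-1}\bar q_j\bigr)$. Consequently, for some $\beta>0$,

$$D_J\le C\bar L_m\exp\Bigl(-c\sum_{j=J}^{m-1}\bar q_j\Bigr)\le C\bar L_m(\bar L_m/L)^\beta\le CL(L|t|)^{-1-\beta}.$$

Since $y_J\le q$, this is (11). ∎

## 4. LAPLACE TRANSFORM OF $S$ AND ITS INVERSION

In this section, constants have the dependence stated in Theorem 2.1. Until Section 4.3, $\theta$ is real and $k=\Lambda'(\theta)$ need not be an integer.

### 4.1. Change of Measure

Put $r=e^\theta$, $u_j=F_j(r)$ and

$$\tilde Q_j(\xi,d\xi')=\frac{Q_j(\xi,d\xi')\,u_j(\xi')}{1-Q_j1(\xi)+Q_ju_j(\xi)}.$$

The functions $\tilde F_j(s)=F_j(rs)/u_j$ satisfy (5) with $\tilde Q_j$ in place of $Q_j$. We mark with a tilde the quantities attached to this new splitting model. In particular,

$$\tilde{\mathbb P}(S=l)=e^{\theta l-\Lambda(\theta)}\,\mathbb P(S=l), \tag{18}$$

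and $S$ has mean $k$ and variance $\sigma^2$ under $\tilde{\mathbb P}$.

If $u_j\le U$ for some $U\ge1$, the denominator of $\tilde Q_j$ lies in $[\varepsilon,U]$. Then $\tilde Q_j$ satisfies the conditions of Proposition 3.1 with $\eta=\varepsilon^2/U$. Note also that $u_j\ge\varepsilon^d$ for $1\le j<n$.

**LEMMA 4.1:** *In case (b), there is $U=U(\varepsilon,d,x_0)$ such that $u_j\le U$ for $1\le j\le n$.*

**PROOF:** If $\theta\le0$, then $u_j\le1$. Let $\theta>0$, so that $u_j\ge1$. From (5) and (H), for $1\le j<n$,

$$u_j\ge\varepsilon^d\bar u_j,\qquad \varepsilon^{2d+2}\,\bar u_{j+1}^2\le\bar u_j\le\bar u_{j+1}^d.$$

The first inequality also holds for $j=n$, since $u_n=r$. If $\bar u_{j+1}\ge\varepsilon^{-2d-2}$, then $\bar u_j\ge\bar u_{j+1}$. It is therefore enough to bound $\bar u_1$.

Choose an integer $h\ge1$ with $\varepsilon(1-\varepsilon)^{-h}>2x_0$, and let $m=\min(h,n)$. For $1\le j\le m$,

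$$1-\tilde Q_j1\le\frac1{Q_ju_j}\le\varepsilon^{-d-1}\,\bar u_1^{-1/d^h}.$$

Hence, if $\bar u_1$ exceeds a suitable constant, $\tilde{\mathbb E}Z_m>T_m/2$. When $m=n$, this contradicts $k\le T/2$.

When $m=h<n$, we use $\tilde\mu_h\ge\mu_h\ge\varepsilon\bar\mu_h$, where the first inequality holds because a positive tilt increases the mean. Since $\nu\le T_h(1-\varepsilon)^h\bar\mu_h$, we obtain

$$k\ge\tfrac12T_h\,\varepsilon\bar\mu_h\ge\tfrac12\varepsilon(1-\varepsilon)^{-h}\nu>x_0\nu,$$

again a contradiction. ∎

### 4.2. Bounds on the Tilted Transform

Let $\chi(z)=\tilde{\mathbb E}e^{zS}$.

**PROPOSITION 4.1:** *In cases (a) and (b), there are numbers $K>0$ and $L\ge1$ with the following properties. The function $\chi$ has no zero in $|z|\le\delta/L$, and there*

$$|\ln\chi(z)-kz|\le CK. \tag{19}$$

*For $|t|\le\pi$ and $\omega(t)=\min(1,L^2t^2)$,*

$$|\chi(it)|\le e^{-cK\omega(t)},\qquad |\chi'(it)|\le Ck\,(1+L|t|)^{-1-\beta}e^{-cK\omega(t)}. \tag{20}$$

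*Moreover,*

$$k\ge cKL,\qquad \sigma^2\asymp KL^2,\qquad \Delta\asymp K^{-1/2}, \tag{21}$$

*and $k\asymp KL$ in case (b).*

**PROOF:** We distinguish three ranges of $\theta$ by means of a constant $U$. In case (b), $U$ is given by Lemma 4.1 and only the first range occurs. In case (a), $U$ is a large constant depending on $(\varepsilon,d)$, specified below.

**First range: $u_j\le U$ for all $1\le j\le n$.** Apply Proposition 3.1 to the tilted model with $J=1$. With the resulting $q$ and $L$, put $K=Nq$. We have

$$\chi(z)=\bigl(1+\tilde Q_1(\tilde F_1(e^z)-1)\bigr)^N,\qquad \tilde Q_11\ge\varepsilon^{d+1}/U.$$

Thus $k=N\tilde Q_1\tilde\mu_1\asymp KL$. After decreasing $\delta$ to at most $1/8$, (9) gives (19). By (10), the expression raised to the power $N$ has modulus at most $e^{-cq\omega(t)}$ at $z=it$. This and (11) give (20).

The other two ranges concern only the scalar model, where we can locate the zeros of the generating functions. Put $\rho=4/\varepsilon^2$. If $|s|\ge\rho$ and $R\ge2$, then

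$$|1-P_j+P_js|\ge\varepsilon|s|/2\ge1,\qquad |1-P_j+P_js|^R\ge|s|.$$

By iteration, the generating function of $Z_J$, a polynomial of degree $T_J$, has all its zeros in $|s|<\rho$. This holds for every $1\le J\le n$. We take $U\ge2\rho$.

**Second range: $r\le U$, but $u_j>U$ for some $j\ge1$.** Let $J<n$ be the largest such index. Apply Proposition 3.1 to the tilted model at level $J$, and put $K=T_Jq$.

If $\zeta_1,\dots,\zeta_{T_J}$ are the zeros of the generating function of $Z_J$, then

$$\chi(z)=G(\tilde F_J(e^z)),\qquad G(v)=\prod_{i=1}^{T_J}\bigl(1+\gamma_i(v-1)\bigr),\qquad \gamma_i=\frac1{1-\zeta_i/u_J}.$$

The polynomial $G$ has nonnegative coefficients, $|\gamma_i|\le2$ and $\operatorname{Re}\gamma_i\ge1/2$. Hence $G'(1)\asymp T_J$ and $k\asymp KL$.

For $|v-1|\le1/4$, we have $|\ln G(v)|\le4T_J|v-1|$. So (9) gives (19), with $\delta\le1/16$.

For $0\le y\le1/8$, we have $|1-\gamma_iy|^2\le1-y/2$. Thus $|v|\le1-y$ implies

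$$|G(v)|\le G(1-y)\le e^{-T_Jy/4},\qquad |G'(v)|\le G'(1-y)\le CT_Je^{-T_Jy/4}.$$

Taking $y=cq\omega(t)$ and using (10) and (11), we obtain (20).

**Third range: $r>U$.** Let $\zeta_1,\dots,\zeta_T$ be the zeros of $F_0$. For $U>e\rho$ and $\operatorname{Re}z\ge-1$,

$$\ln\chi(z)=Tz+\sum_{l\ge1}b_l(e^{-lz}-1),\qquad b_l=-\frac1{lr^l}\sum_{i=1}^T\zeta_i^l.$$

The $b_l$ are real and $|b_l|\le T(\rho/r)^l$. The event $S=T-1$ means that exactly one trial fails, and that it does so at the last step. Therefore

$$b_1=\frac{\mathbb P(S=T-1)}{r\,\mathbb P(S=T)}=\frac{T(1-P_n)}{rP_n}\ge\frac{\varepsilon T}r.$$

We can thus fix $U$ so large that

$$\sum_{l\ge2}l^2e^l|b_l|\le b_1/2,\qquad b_1\le T/4.$$

Put $K=b_1$ and $L=1$. Then $T-k=\sum_l lb_l\in[K/2,3K/2]$, so $k>T/2\ge K$, and (19) holds on $|z|\le1$. Since $1-\cos lt\le l^2(1-\cos t)$,

$$\ln|\chi(it)|\le-\tfrac12K(1-\cos t),\qquad |\chi'(it)|\le2T|\chi(it)|.$$

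This gives (20).

**End of the proof.** In each range, (19) and Cauchy's inequality give $\sigma^2\le CKL^2$. Letting $t\to0$ in (20) gives $\sigma^2\ge cKL^2$. Together with $k\ge cKL$ and $L\ge1$, this yields $\Delta\le CK^{-1/2}$.

Conversely, $K^{-1/2}\asymp\sigma/k$ in the first two ranges, and $K^{-1/2}\asymp1/\sigma$ in the third. ∎

### 4.3. Proof of Theorem 2.1

Let $k$ be an integer with $\Delta\le1$, so that $K\ge c$. Write $\varphi_\sigma$ for the centered normal density with variance $\sigma^2$.

**Expansion near the origin.** Let $|t|\le\delta/(2L)$, $y=\sigma t$ and $\kappa=\Lambda'''(\theta)/\sigma^3$. By (19), (21) and Cauchy's inequalities, $\kappa=O(\Delta)$ and

$$w:=\ln\chi(it)-ikt+\frac{y^2}2=-\frac{i\kappa y^3}6+O(\Delta^2y^4)=O(\Delta|y|^3),$$

$$\frac{\chi'(it)}{k\chi(it)}=1+\frac{i\sigma y}k+O(\Delta^2y^2).$$

By (20), $e^{-y^2/2}\max(1,|e^w|)\le e^{-cy^2}$. Taylor's formula for $e^w$ therefore gives

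$$e^{-ikt}\chi(it)=e^{-y^2/2}+O\bigl(\Delta|y|^3e^{-cy^2}\bigr), \tag{22}$$

$$\frac{e^{-ikt}\chi'(it)}k=e^{-y^2/2}\Bigl(1+\frac{i\sigma y}k-\frac{i\kappa y^3}6\Bigr)+O\bigl(\Delta^2e^{-cy^2}\bigr). \tag{23}$$

These hold for $|y|\le\delta\sigma/(2L)\asymp1/\Delta$. Esseen's smoothing inequality and (22) yield

$$\sup_v\bigl|\tilde{\mathbb P}(S-k>\sigma v)-\bar\Phi(v)\bigr|\le C\Delta. \tag{24}$$

**Point probabilities.** For every integer $j$,

$$\frac{k+j}k\,\tilde{\mathbb P}(S=k+j)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-ijt}\,\frac{e^{-ikt}\chi'(it)}k\,dt.$$

By (20), the part $|t|>\delta/(2L)$ contributes at most $CL^{-1}e^{-cK}\le C\Delta^2/\sigma$. This is where the integrability of the bound (11) is used.

On the remaining interval we insert (23). Extending the Gaussian integral to the whole line costs $O(e^{-cK}/\sigma)$. For $j=0$, the odd terms integrate to zero, and

$$\tilde{\mathbb P}(S=k)=\varphi_\sigma(0)+O(\Delta^2/\sigma).$$

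By (18), this is (6).

For general $j$, the right-hand side is $\varphi_\sigma(j)+O(\Delta/\sigma)$. Since $|j|\varphi_\sigma(j)\le1$ and $1/k\le\Delta/\sigma$, it follows that

$$\tilde{\mathbb P}(S=k+j)=\varphi_\sigma(j)+O(\Delta/\sigma)\qquad\text{uniformly in }j\ge-k/2. \tag{25}$$

**Tails.** Put $\tau=|\theta|$ and $B=e^I\mathcal A(k)$. With the sign $+$ for the upper tail and $-$ for the lower tail,

$$e^I\,\Pi(k)=\sum_{j\ge0}e^{-\tau j}\,\tilde{\mathbb P}(S=k\pm j),\qquad B=\frac\tau{1-e^{-\tau}}\int_0^\infty e^{-\tau v}\varphi_\sigma(v)\,dv. \tag{26}$$

Suppose first that $\tau\sigma\le1$. The function $e^{-\tau v}\mathbf 1_{v\ge0}$ has total variation at most 2. By (24), the sum in (26) differs from the integral by $O(\Delta)$. The integral is bounded below by a positive constant, and $\tau/(1-e^{-\tau})=1+O(1/\sigma)$. This proves (7) in this case.

Suppose next that $\tau\sigma>1$. The standard lower bound on $\bar\Phi$ gives

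$$B\ge\frac c{\sigma(1-e^{-\tau})}\ge\frac c{\tau\sigma}.$$

Replace $\tilde{\mathbb P}(S=k\pm j)$ by $\varphi_\sigma(j)$ in the sum. The terms covered by (25) produce a total error $O(\Delta B)$. The other terms occur only in the lower tail and have $j>k/2$. Both before and after the replacement, their sum is at most

$$e^{-\tau k/2}\le\frac2{\tau k}\le C\Delta B.$$

Finally, we have $|\varphi_\sigma'|\le\sigma^{-2}$ and

$$e^{-\tau j}=\frac\tau{1-e^{-\tau}}\int_j^{j+1}e^{-\tau v}\,dv.$$

Hence $\sum_{j\ge0}e^{-\tau j}\varphi_\sigma(j)=B\,(1+O(1/\sigma))$. This completes the proof of (7).

**Comparison of $\Delta$ with $\sqrt V$.** Assume (b) and $k\ge\nu/x_0$. The condition $\Delta\le1$ is not needed here. Since $\Lambda'$ is increasing and the $u_j$ increase with $\theta$, every point between 0 and $\theta$ belongs to the first range of Proposition 4.1. At each such point,

$$\Lambda'\asymp KL,\qquad \Lambda''\asymp KL^2,\qquad |\Lambda'''|\le CKL^3,$$

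and therefore $|(\ln\Lambda'')'|\le C(\ln\Lambda')'$. Integration gives $\sigma^2\asymp\Lambda''(0)=V\nu^2$. Hence $\Delta\asymp\sigma/k\asymp\sqrt V$. ∎

## 5. STUDY OF THE OPTIMAL ALGORITHM

We now take the scalar model with the choice (2), where $R\ge2$ is an integer. Constants may depend on $R$. Let $f(s)=(1+(s-1)/R)^R$, and let $f_m$ be its $m$th iterate. For $s\ge0$,

$$\mathbb Es^S=f_n(s)^\nu,\qquad \nu=\frac NR,\qquad V=\frac{(R-1)n}N.$$

### 5.1. Range of Validity

**PROPOSITION 5.1:** *Under (2), for all $M,N\ge1$ and $0<k<T$,*

$$\Delta^2\le C\Bigl(\frac n{\sqrt{Nk}}+\frac1k+\frac1{T-k}\Bigr). \tag{27}$$

**PROOF:** By (21), it suffices to bound $K$ from below. In the third range of Proposition 4.1, $K\asymp T-k$.

In the first two ranges, put $m=n-J$. Since $\varepsilon^d\le f_m(r)=u_J\le U^d$,

$$K\asymp T_J\bigl(f_m(r)-f_m(0)\bigr),\qquad k\asymp T_J\,rf_m'(r). \tag{28}$$

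For distinct $v,w\ge0$, the inequality between arithmetic and geometric means gives $(v^R-w^R)/(v-w)\ge R(vw)^{(R-1)/2}$. By composition,

$$\bigl(f_m(s)-f_m(s')\bigr)^2\ge f_m'(s)f_m'(s')(s-s')^2,\qquad s,s'\ge0. \tag{29}$$

We use Kolmogorov's estimate $1-f_m(0)\asymp1/(m+1)$, valid for a critical Galton–Watson process with finite positive variance [2]. As $f(s)-s\asymp(1-s)^2$ on $[0,1]$, convexity gives

$$\frac c{m^2}\le f_m(0)-f_{m-1}(0)\le f_{m-1}'(f(0))=\frac{f_m'(0)}{f'(0)}.$$

Now (28), and (29) with $(s,s')=(r,0)$, give

$$K^2\ge c\,T_J\,rk/m^2.$$

If $r\ge1/2$, this implies $K\ge c\sqrt{Nk}/n$. If $r<1/2$, then (29) with $(s,s')=(r,1)$ gives $f_m'(r)\le C/m^2$. In that case $k\le CT_Jr/m^2$, and so $K\ge ck$. ∎

*Example 5.1:* For $N=R$, the variable $S$ is generation $n$ of a critical Galton–Watson process with one ancestor and offspring law $\mathrm{Bin}(R,1/R)$. By (27), formulas (6) and (7) are asymptotically exact whenever $k/n^2\to\infty$ and $R^n-k\to\infty$. This range lies entirely above the range $k=o(n^2)$ of [16].

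### 5.2. An Explicit Formula

**PROPOSITION 5.2:** *Assume (2), fix $x>0$ with $x\ne1$, and put $\lambda=2/V=2N/((R-1)n)$. Let $\Pi_x=\mathbb P(\hat P\ge xP)$ if $x>1$, and $\Pi_x=\mathbb P(\hat P\le xP)$ if $x<1$. For $n$ and $\lambda$ large enough,*

$$\Pi_x=\frac{1+O(\lambda^{-1/2}+n^{-1})}{2\sqrt{\pi\lambda}\;x^{1/4}\,|\sqrt x-1|}\,\exp\left\{-\lambda(\sqrt x-1)^2\Bigl(1+\frac{(R+1)\ln x}{6(R-1)n}\Bigr)+O\Bigl(\frac\lambda{n^2}\Bigr)\right\}. \tag{30}$$

*The constants depend only on $R$ and $x$.*

**PROOF:** We have $\Lambda=\nu g_n$, where $g_n$ is the $n$th iterate of

$$g(\theta)=\ln f(e^\theta)=\theta+a\theta^2+a'\theta^3+O(\theta^4),\qquad a=\frac{R-1}{2R},\quad a'=\frac{(R-1)(R-2)}{6R^2}.$$

Note that $\lambda=\nu/(an)$. We use the classical coordinate $w=1/(a\theta)$ at a parabolic fixed point. In this coordinate, $g$ becomes

$$w\mapsto w-1+\frac bw+O(|w|^{-2}),\qquad b=1-\frac{a'}{a^2}=\frac{R+1}{3(R-1)}.$$

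Let $t_x=1-x^{-1/2}$. Let $t$ range over a small closed complex disk around $t_x$ that avoids $0$ and $[1,\infty)$. Start the iteration from $\theta=t/(an)$, that is, from $w_0=n/t$.

We have $|n/t-j|\ge cn$ for $0\le j\le n$. For large $n$, induction therefore gives $w_j=n/t-j+O(j/n)$. Summing the increments,

$$w_n=\frac nt-n+b\sum_{j=0}^{n-1}\frac1{n/t-j}+O(n^{-1})=\frac{n(1-t)}t-b\ln(1-t)+O(n^{-1}).$$

Consequently,

$$H_n(t):=\frac1\lambda\Lambda\Bigl(\frac t{an}\Bigr)=\frac n{w_n}=\frac t{1-t}+\frac bn\Bigl(\frac t{1-t}\Bigr)^2\ln(1-t)+O(n^{-2}).$$

By Cauchy's inequalities, this expansion may be differentiated on a smaller disk.

Take $k=\lceil x\nu\rceil$ if $x>1$ and $k=\lfloor x\nu\rfloor$ if $x<1$, so that $\Pi_x=\Pi(k)$. The saddlepoint equation reads $H_n'(t)=k/\nu=x+O(1/n)$. Its solution is $t=t_x+O(1/n)$, and there $H_n''(t)=2x^{3/2}+O(1/n)$. Hence

$$\theta=O(n^{-1}),\qquad |\theta|\sigma=\sqrt{2\lambda}\,x^{1/4}|\sqrt x-1|\,\bigl(1+O(n^{-1})\bigr),\qquad \Delta=O(\lambda^{-1/2}).$$

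The number $I$ is the maximum of $\lambda(tk/\nu-H_n(t))$. Evaluating this function at $t_x$ instead of at its maximizer changes it by $O(\lambda/n^2)$. Replacing $k$ by $x\nu$ changes it by $O(1/n)$. Thus

$$I=\lambda(\sqrt x-1)^2\Bigl(1+\frac{b\ln x}{2n}\Bigr)+O\Bigl(\frac\lambda{n^2}+\frac1n\Bigr).$$

It remains to insert these values in (7) and to use $e^{y^2/2}\bar\Phi(y)=(1+O(y^{-2}))/(\sqrt{2\pi}\,y)$. ∎

*Remark 5.1:* The probability bounded in [11] is $\Pi_{1-\alpha}+\Pi_{1+\alpha}$. For fixed $\alpha\in(0,1)$, formula (30) gives an explicit equivalent of it when $M\ll N\ll M^3$. The term containing $\ln x$ is negligible only if $N=o(M^2)$. For all large $n$ and $\lambda$, the proof also shows that $e^{-I}/\Pi_x\asymp\sqrt\lambda$. No refinement of the bounds on $f_n$ can remove this loss from Chernoff's method.

## 6. CONCLUSION

Under (H), for a rare event and a small coefficient of variation, the error probability of splitting is given by (8) with a relative error at most proportional to that coefficient. This holds for any number of thresholds, and the levels need not be optimal. If the splitting numbers are drawn in advance from $\{2,\dots,d\}$, once for each level, the result applies conditionally on the draw, with the same constants.

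Some limitations remain. We have not evaluated the constants, so (8) is not a numerical certificate for a given run. As in [11], the formula uses the true transition probabilities. It gives no approximation when $\Delta$ is not small, and we have not treated the far upper tail of the state-dependent model. Weakening the one-step mixing condition in (H) is a natural next question.
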